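# Measuring Cross-Sectional Dependence in Panel Data: Weak versus Strong

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average absolute row sum $\bar\rho$ of a panel's correlation matrix is a standard yardstick for cross-sectional dependence, and weak dependence is commonly defined by requiring it to be bounded. We determine how well $\bar\rho$ can be learned from $N$ units and $T$ periods. For high-dimensional moving average processes with $N$ polynomial in $T$, the smallest $\Delta$ for which $\bar\rho\le M$ can be told apart from $\bar\rho\ge M+\Delta$ is, up to constants,
$$\min\{D,\sqrt{MD}\},\qquad D=\frac{N}{\sqrt{T\log(eN/M)}}.$$
Verifying weak dependence up to a factor of two therefore takes $N^2/\log N$ periods. When $T\asymp N$, the best valid upper bound that can be guaranteed for a weakly dependent panel has order $(N/\log N)^{1/4}$. One confidence interval attains the rate at every magnitude of dependence, and it allows autocorrelation, non-Gaussian innovations, and unknown means and variances.

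## 1 Introduction

Large-panel theory usually begins with a bound on cross-sectional dependence (CD). In Assumption C of Bai and Ng (2002), weak cross-sectional dependence (WCD) requires absolute covariances to have bounded row sums on average. Gao, Liu, Peng and Yan (2025; GLPY hereafter) turn this condition into a measurement. They compute it for four datasets, read the values as evidence of weak or strong dependence, and develop inference that covers both. How much the measurement can reveal is left unexamined. This paper has two aims:

1. to find how closely any procedure can determine this magnitude of CD;
2. to attain that accuracy without prior knowledge of the magnitude, in the presence of autocorrelation.

Let $\{x_{it}\}$ be a stationary panel with $(i,t)\in[N]\times[T]$ and population correlation matrix $\mathbf R=\{r_{ij}\}$. The population version of the measure of GLPY is
$$\bar\rho=\frac1N\sum_{i=1}^N\sum_{j=1}^N|r_{ij}|\in[1,N].\tag{1}$$
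It also summarizes their other diagnostic, the fraction $p(\tau)$ of pairs with $|r_{ij}|>\tau$, because $\bar\rho=1+(N-1)\int_0^1p(\tau)\,d\tau$. The hypotheses of interest are
$$\mathbb H_0:\ \bar\rho\le M;\qquad \mathbb H_1:\ \bar\rho\ge M+\Delta.\tag{2}$$
WCD corresponds to bounded $M$.

Tests for CD mostly concern exact independence, which is the case $M=1$. See Cai and Ma (2013) for minimax theory, and Feng et al. (2022) and Hounyo, Kao and Kim (2026) for panels. Pesaran (2015) and Bailey, Kapetanios and Pesaran (2016) allow some dependence, but work with signed averages, in which correlations may cancel. Fan, Rigollet and Wang (2015) estimate functionals of a correlation matrix that is assumed sparse, whereas sparsity is what (2) calls into question. To our knowledge, the separation rate of (2) was not known.

The closest methods come from models with independent coordinates. Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011) estimate $\ell_1$ norms by smooth approximation, and obtain lower bounds from priors with matching moments. Jin (2008) estimates non-smooth functionals through characteristic functions. Canonne et al. (2022) and Kania et al. (2025) study testing with a tolerance, where the separation can grow as the square root of the tolerance. We use all of these ideas. A correlation matrix adds two difficulties: it must be positive semidefinite, and the dependence among its $N^2$ estimated entries is governed by the very quantity being measured.

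Our contributions are as follows.

1. We determine the separation rate of (2) up to constants, including its logarithmic factor, for $2\le M\le N/5$. The lower bound already holds for serially independent Gaussian panels.
2. We construct a confidence interval that is valid over a class of the high-dimensional moving average processes of GLPY. Its length adapts to the unknown $\bar\rho$ at no cost in rate.
3. We find when $\bar\rho$ can be estimated with vanishing relative error, and the exact minimax error for its order of magnitude.

Section 2 presents the setup and the main results. Section 3 gives extensions, Section 4 returns to the four datasets, and Section 5 concludes. The proofs are in the appendices.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\mathsf i=\sqrt{-1}$. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, $\preceq$ is the Loewner order, and $\mathbf A^{\circ k}$ is the entrywise $k$th power. For a random variable, $\|\cdot\|_{L^p}$ is the $L^p$ norm. The constants $c$ and $C$ may change from line to line. They depend only on the constants in the assumptions and on the stated error probabilities. For $1\le M\le N$, let
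$$D(M)=\frac{N}{\sqrt{T\log(eN/M)}},\qquad \Psi(M)=\min\Big\{D(M),\sqrt{M\,D(M)}\Big\}.$$
Both are increasing in $M$.

## 2 The Setup and Asymptotic Properties

We outline the two main arguments first.

1. *Lower bound.* We draw the correlations from two laws with the same first $K\asymp\log(eN/M)$ moments, and exchange the laws one entry at a time. Each exchange is a one-parameter Gaussian problem, so the likelihood need not factorize.
2. *Upper bound.* We estimate $e^{\mathsf iur_{ij}}$ by a product over blocks of time. The estimator is affine in each block, which lets the Schur product theorem bound its variance in terms of $\bar\rho$ itself.

The second argument starts from a lemma that needs no assumptions. For $\Lambda\ge1$, truncate the identity $|r|=\frac2\pi\int_0^\infty u^{-2}(1-\cos ur)\,du$ and put
$$h(r)=\frac2\pi\int_0^\Lambda\frac{1-\cos ur}{u^2}\,du,\qquad \omega(r)=\min\{|r|,\Lambda r^2\}.$$

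**Lemma 1.** *For all real $r$,*
$$0\le|r|-h(r)\le\min\Big\{\frac{4}{\pi\Lambda},\sqrt{\frac{6h(r)}{\Lambda}}\Big\},\qquad h(r)\ge\frac{\omega(r)}4,\qquad |h'(r)|\le2\min\{1,\Lambda|r|\}.$$

The two terms in the first minimum produce the two branches of $\Psi$.

The data follow the HDMA($\infty$) process of GLPY:
$$\mathbf x_t=\boldsymbol\mu+\sum_{\ell=0}^\infty\mathbf B_\ell\boldsymbol\varepsilon_{t-\ell},\qquad \boldsymbol\Sigma=\sum_{\ell=0}^\infty\mathbf B_\ell\mathbf B_\ell^\top.\tag{3}$$
Both $\boldsymbol\mu$ and the matrices $\mathbf B_\ell$ are unknown. Two examples show where the difficulty lies.

**Example 1.** Let $\{x_{it}\}$ be i.i.d. Gaussian, so that $\bar\rho=1$. A squared sample correlation has the $\mathrm{Beta}(1/2,(T-2)/2)$ distribution. The sample version of (1) therefore has mean
$$1+(N-1)\frac{\Gamma((T-1)/2)}{\sqrt\pi\,\Gamma(T/2)}\approx1+N\sqrt{\frac2{\pi T}}.\tag{4}$$
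When $T\asymp N$, it grows like $\sqrt N$ although the units are independent.

**Example 2.** Let $T\le N^2$. If each unit has correlation $\pm T^{-1/2}$ with $\sqrt T$ others, then $\bar\rho=2$. If it has correlation $\pm N^{-1/2}T^{-1/4}$ with all others, then $\bar\rho\asymp N^{1/2}T^{-1/4}$. The sums of squared correlations essentially agree, and no single correlation stands out from the noise. This suggests that the two panels are hard to distinguish, and Theorem 1 makes the suggestion precise.

**Assumption 1.** *For constants $C_0\ge1$, $q>0$ and $J$:*

1. *$\{\varepsilon_{it}\}$ are i.i.d. with mean 0, variance 1 and $\|\varepsilon_{11}\|_{L^J}\le C_0\sqrt J$.*
2. *$\boldsymbol\Sigma$ has a positive diagonal, and $\mathbf B_\ell\mathbf B_\ell^\top\preceq C_0^2(1+\ell)^{-2q-2}\,\boldsymbol\Sigma$ for all $\ell\ge0$.*

**Assumption 2.** *$N\le T^A$ for a constant $A$ with $1/2\le A<q+1/2$. Moreover $J>4A/\delta+6$, where $\delta\in(0,1/5]$ is a fixed number satisfying $(1-3\delta)(q+1/2)\ge A+3\delta$.*

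Assumption 1.2 makes the filter decay relative to $\boldsymbol\Sigma$ and leaves $\boldsymbol\Sigma$ itself unrestricted. It covers both examples of GLPY and the AR(1) design of their Simulation 1. For $N\asymp T$, any $q>1/2$ suffices. Under geometric decay and finite moments of all orders, $A$ is arbitrary.

Let $\mathcal P$ be the class of processes satisfying Assumption 1. Let $\mathcal G\subset\mathcal P$ consist of the serially independent Gaussian panels with zero means and unit variances.

### 2.1 The Lower Bound

**Theorem 1.** *Let $N\le T^A$ and $\beta\in(0,1)$. There are $c>0$ and $N_0$, depending only on $A$ and $\beta$, such that for $N\ge N_0$ and $2\le M\le N/5$, every test $\psi$ satisfies*
$$\sup_{\mathcal G:\ M/2\le\bar\rho\le M}E[\psi]\ +\sup_{\mathcal G:\ \bar\rho\ge M+c\Psi(M)}E[1-\psi]\ \ge\ 1-\beta.$$
*This remains true when both suprema are restricted to $\|\mathbf R\|_2\le3M$.*

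The logarithm involves $N/M$ rather than $N$. A panel with $\bar\rho\asymp M$ may contain only about $N/M$ distinct series, which leaves fewer correlations to average over.

### 2.2 Estimation and Inference

Let $\eta=T^{-1/2+\delta}$, $n=\lceil T^{3\delta}\rceil$, $g=\lfloor T/(6n)\rfloor$ and $T_1=\lfloor T/2\rfloor$. The procedure uses two constants, $c_*$ and $C_\alpha$.

---

1. From the periods $t\le T_1$, compute the sample covariance matrix $\widehat{\boldsymbol\Sigma}$, with divisor $T_1$, and the sample correlations $\hat r_{ij}$. Set $\check r_{ij}=\hat r_{ij}I(|\hat r_{ij}|>\eta)$ and
$$\tilde m=\min\Big\{1,\ \eta+\frac1{N^2}\sum_{i,j}|\hat r_{ij}|\Big\},\qquad \Lambda=c_*\sqrt{T\log(e/\tilde m)},\qquad \widehat D=\frac N\Lambda.$$

2. For $b\in[n]$, let $I_b=\{T_1+(3b-2)g+1,\dots,T_1+(3b-1)g\}$, and compute
$$\mathbf G_b=\frac1{2g}\sum_{t\in I_b}(\mathbf x_{t+g}-\mathbf x_t)(\mathbf x_{t+g}-\mathbf x_t)^\top,\qquad \mathbf z_{ij}=\frac{(G_{1,ij},\dots,G_{n,ij})}{(\widehat\Sigma_{ii}\widehat\Sigma_{jj})^{1/2}}.$$

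3. For $\mathbf z\in\mathbb R^n$, define
$$H(\mathbf z;r)=\frac2\pi\int_0^\Lambda\Big\{1-\mathrm{Re}\Big[e^{\mathsf iur}\prod_{b=1}^n\Big(1+\frac{\mathsf iu(z_b-r)}n\Big)\Big]\Big\}\frac{du}{u^2}.$$
Estimate $\bar\rho$ by
$$\hat\rho=\max\Big\{1,\ 1+\frac1N\sum_{i\ne j}H(\mathbf z_{ij};\check r_{ij})\Big\}.$$

4. Report the interval with endpoints
$$\rho_L=\hat\rho-\min\{\hat\rho/3,\ C_\alpha\widehat D\},\qquad \rho_U=\hat\rho+C_\alpha\min\big\{\widehat D,(\hat\rho\widehat D)^{1/2}\big\}.$$

---

If some $\widehat\Sigma_{ii}$ vanishes, the output may be defined arbitrarily. The noise in the product grows like $\exp(C\Lambda^2/T)$, while averaging over pairs reduces it by a factor of order $\bar\rho/N$. The choice of $\Lambda$ balances these two effects.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix a sufficiently small $c_*>0$, depending only on their constants. For each $\alpha\in(0,1)$ there are $C_\alpha$, $C$ and $T_0$ such that, for $T\ge T_0$ and every process in $\mathcal P$, with probability at least $1-\alpha$,*
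$$\rho_L\le\bar\rho\le\rho_U\qquad\text{and}\qquad \rho_U-\rho_L\le C\min\Big\{D(\bar\rho),\sqrt{\rho_L\,D(\bar\rho)}\Big\}\le C\,\Psi(\bar\rho).$$

Coverage holds over all of $\mathcal P$, whereas the length depends on the actual $\bar\rho$. The interval is asymmetric because small correlations can hide in the noise and add to $\bar\rho$.

### 2.3 Test Statistic

Let $\Delta^*(M)$ be the infimum of those $\Delta$ for which some test of (2) has both error probabilities at most $\alpha$ throughout $\mathcal P$.

**Theorem 3.** *Let Assumptions 1 and 2 hold and $\alpha\in(0,1/2)$. For $N\ge N_0$ and $2\le M\le N/5$,*
$$c\,\Psi(M)\le\Delta^*(M)\le C\,\Psi(M).$$
*The upper bound is attained by rejecting when $\rho_L>M$.*

**Corollary 1.** *Under the conditions of Theorem 3:*

1. *The hypotheses $\bar\rho\le M$ and $\bar\rho\ge2M$ can be separated with error probabilities $\alpha$ if $T\log(eN/M)\ge C(N/M)^2$. They cannot be if $T\log(eN/M)\le c(N/M)^2$.*
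2. *If a statistic $U$ satisfies $\Pr(U\ge\bar\rho)\ge1-\alpha$ throughout $\mathcal G$, then for each $\beta\in(0,1)$,*
$$\sup_{\mathcal G:\ \bar\rho\le M}\Pr\big(U\ge M+c\Psi(M)\big)\ge1-\alpha-\beta.$$
*Conversely, $\Pr(\rho_U\le M+C\Psi(M))\ge1-\alpha$ for every process in $\mathcal P$ with $\bar\rho\le M$.*

For bounded $M$, the first part gives the threshold $T\asymp N^2/\log N$. For $T\asymp N$, the second part gives the order $(N/\log N)^{1/4}$, compared with $N^{1/2}$ in Example 1.

## 3 Extensions

### 3.1 Relative Accuracy

**Proposition 1.** *Let Assumptions 1 and 2 hold, let $N\to\infty$, and let $2\le M\le N/10$. An estimator $\tilde\rho$ with $\tilde\rho/\bar\rho\to_P1$ uniformly over $\{\mathcal P:\bar\rho\ge M\}$ exists if and only if*
$$\frac{T\log(eN/M)}{(N/M)^2}\to\infty.$$
*In that case $\hat\rho$ is such an estimator.*

Thus $\hat\rho$ remains accurate for some values of $\bar\rho$ that are of smaller order than the bias $N/\sqrt T$ in (4).

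### 3.2 The Order of Magnitude

One may ask only for $\gamma=\log\bar\rho/\log N$, which is 0 in the limit under WCD and 1 under strong dependence. Define
$$\hat\gamma=\frac{\log\{\hat\rho\,(1+\widehat D/\hat\rho)^{1/4}\}}{\log N}.$$

**Proposition 2.** *Let Assumptions 1 and 2 hold, let $N\to\infty$, and suppose that $\log T/\log N\to\kappa\in(0,\infty)$. Put $\gamma^*=\max\{2-\kappa,0\}/8$. For every $\epsilon>0$ and every estimator $\tilde\gamma$,*
$$\sup_{\mathcal P}\Pr(|\hat\gamma-\gamma|>\gamma^*+\epsilon)\to0,\qquad \liminf\ \sup_{\mathcal G}\Pr(|\tilde\gamma-\gamma|>\gamma^*-\epsilon)\ge\tfrac12.$$

For $T\asymp N$, the minimax error is exactly $1/8$.

### 3.3 Factor Models and the Spectral Norm

Theorem 1 also applies to the idiosyncratic part of a factor model. Adding an independent common component with a fixed law only randomizes the data, so it cannot make (2) easier.

WCD can alternatively be defined through bounded eigenvalues (Chudik, Pesaran and Tosetti, 2011). In $\mathcal G$, the sample covariance matrix estimates $\|\mathbf R\|_2$ with relative error $O_P(\sqrt{N/T})$ when $T\ge N$ (Koltchinskii and Lounici, 2017). That version of WCD can therefore be verified with $T$ of order $N$, against $N^2/\log N$ for absolute sums. The last sentence of Theorem 1 shows that an eigenvalue bound does not remove the difficulty.

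## 4 A Case Study

The table compares the values reported by GLPY with the noise benchmark (4). It uses only their published numbers.

| Dataset | $N$ | $T$ | Reported value | Benchmark (4) | $N^2/\log N$ |
|---|---|---|---|---|---|
| U.S. macroeconomic series | 127 | 240 | 66 | 7.5 | 3330 |
| U.K. climate | 74 | 878 | 52 | 3.0 | 1272 |
| Bank equity returns | 46 | 147 | 13 | 4.0 | 553 |
| Realized volatility | 16 | 3809 | 8 | 1.2 | 92 |

Every reported value is well above the benchmark, which assumes serial independence. Only the last panel has $T>N^2/\log N$. Since our constants are not sharp, this comparison is indicative only. It suggests that the first three designs are better suited to revealing strong dependence than to certifying WCD.

## 5 Conclusion

The magnitude of CD, measured by absolute correlations, can be determined to within $\Psi(\bar\rho)$, and no procedure does uniformly better. Our results concern rates. The constants $c_*$ and $C_\alpha$ depend on the class $\mathcal P$, and we have not calibrated them for finite samples. Sharp constants, an upper bound after factors have been estimated, and the range $N\ge T^{q+1/2}$ remain open.

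## References

Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. *Econometrica* 70, 191–221.

Bailey, N., Kapetanios, G. and Pesaran, M. H. (2016). Exponent of cross-sectional dependence: estimation and inference. *Journal of Applied Econometrics* 31, 929–960.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39, 1012–1041.

Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* 19, 2359–2388.

Canonne, C. L., Jain, A., Kamath, G. and Li, J. (2022). The price of tolerance in distribution testing. *Conference on Learning Theory*.

Chudik, A., Pesaran, M. H. and Tosetti, E. (2011). Weak and strong cross-section dependence and estimation of large panels. *Econometrics Journal* 14, C45–C90.

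Fan, J., Rigollet, P. and Wang, W. (2015). Estimation of functionals of sparse covariance matrices. *Annals of Statistics* 43, 2706–2737.

Feng, L., Jiang, T., Liu, B. and Xiong, W. (2022). Max-sum tests for cross-sectional independence of high-dimensional panel data. *Annals of Statistics* 50.

Gao, J., Liu, F., Peng, B. and Yan, Y. (2025). Panel data estimation and inference: homogeneity versus heterogeneity. arXiv:2502.03019.

Hounyo, U., Kao, C. and Kim, M. S. (2026). A high-dimensional LM test for cross-sectional independence with serially correlated data. arXiv:2611.02308.

Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. *Journal of the Royal Statistical Society B* 70, 461–493.

Kania, L., Manole, T., Wasserman, L. and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv preprint.

Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23, 110–133.

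Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Pesaran, M. H. (2015). Testing weak cross-sectional dependence in large panels. *Econometric Reviews* 34, 1089–1117.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 389–434.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory of Probability and Its Applications* 5, 302–305.

# Appendices

## A1 Some Facts

**On linear and quadratic forms** (Whittle, 1960). Let $\boldsymbol\varepsilon$ have independent centered entries with bounded $L^J$ norms, where $J\ge4$. Then
$$\|\mathbf a^\top\boldsymbol\varepsilon\|_{L^J}\le C\|\mathbf a\|_2,\qquad \|\boldsymbol\varepsilon^\top\mathbf A\boldsymbol\varepsilon-E[\boldsymbol\varepsilon^\top\mathbf A\boldsymbol\varepsilon]\|_{L^{J/2}}\le C\|\mathbf A\|_F.\tag{A.1}$$

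**On random matrices** (Tropp, 2012). Let $\mathbf W$ be symmetric and $d\times d$ with zero diagonal. Suppose its entries above the diagonal are independent, centered, bounded by $a$, and have variance at most $v$. The matrix Bernstein inequality gives
$$\Pr(\|\mathbf W\|_2\ge1/4)\le\pi_0:=2d\exp\{-1/(32dv+3a)\}.\tag{A.2}$$

**On polynomials.** By Bernstein's inequality, a polynomial $Q$ of degree at most $K$ satisfies $|Q'(x)|\le K(1-x^2)^{-1/2}\sup_{[-1,1]}|Q|$ for $|x|<1$.

**On entrywise products.** By the Schur product theorem and telescoping, $\mathbf 0\preceq\mathbf V\preceq\mathbf V'$ implies $\mathbf V^{\circ k}\preceq\mathbf V'^{\circ k}$.

**On the exponential function.** For real $y$, we have $|\log(1+\mathsf iy)-\mathsf iy|\le y^2/2$. Hence, if $x^2\le n$ and $0\le k\le n$,
$$|(1+\mathsf ix/n)^k-e^{\mathsf ikx/n}|\le x^2/n,\qquad |1+\mathsf ix/n|^k\le2.\tag{A.3}$$

## A2 Preliminary Lemmas

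**Lemma A1.** *Let $K\ge2$ be even and $0<y\le1/(4K)$. There are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ with the same first $K$ moments such that*
$$\int|w|\,d\nu_0\le Ky^2,\qquad \int|w|\,d\nu_1-\int|w|\,d\nu_0\ge y/4.$$

For a symmetric $d\times d$ matrix $\mathbf W$ with zero diagonal, let $P_{\mathbf W}$ be the law of $T$ independent $N(\mathbf 0,\mathbf I_d+\mathbf W)$ vectors if $\|\mathbf W\|_2\le1/2$. Otherwise let $P_{\mathbf W}=P_{\mathbf 0}$.

**Lemma A2.** *Let $2\le K\le T/8$ and $a=e^{-7}\sqrt{K/T}$. Let $\nu_0,\nu_1$ be symmetric laws on $[-a,a]$ with the same first $K$ moments and variance $v$. Let $\bar P_j$ be the mixture of $P_{\mathbf W}$ when the entries above the diagonal are i.i.d. from $\nu_j$. Then*
$$\mathrm{TV}(\bar P_0,\bar P_1)\le d^2(\pi_0+e^{-3K}).$$

For the next lemma, take $\boldsymbol\mu=\mathbf 0$ and $\boldsymbol\Sigma=\mathbf R$. Let $\widetilde{\mathbf G}_b$ be $\mathbf G_b$ computed from $\tilde{\mathbf x}_t=\sum_{\ell<g}\mathbf B_\ell\boldsymbol\varepsilon_{t-\ell}$, and put $\mathbf G_b^\circ=\mathbf R+\widetilde{\mathbf G}_b-E[\widetilde{\mathbf G}_b]$.

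**Lemma A3.** *Under Assumptions 1 and 2, for large $T$:*

1. *Uniformly in $b$, $i$ and $j$,*
$$\|\widehat\Sigma_{ij}-r_{ij}\|_{L^{J/2}}\le CT^{-1/2},\quad \|G^\circ_{b,ij}-r_{ij}\|_{L^{J/2}}\le Cg^{-1/2},\quad \|G_{b,ij}-G^\circ_{b,ij}\|_{L^{J/2}}\le Cg^{-1/2-q}.$$
2. *The matrices $\mathbf G_1^\circ,\dots,\mathbf G_n^\circ$ are i.i.d. with mean $\mathbf R$, and are independent of $\{\mathbf x_t:t\le T_1\}$. For a constant $C_1$,*
$$\mathbf V:=\mathrm{Cov}(\mathrm{vec}\,\mathbf G_1^\circ)\preceq C_1(n/T)\,\mathbf R\otimes\mathbf R.$$

## A3 Proofs of the Main Results

### Proof of Theorem 1

*Step 1: the matrices.* Fix a small $\epsilon\le1/4$, and put
$$n_0=\lceil\epsilon M\rceil,\qquad d=\lfloor N/(2n_0)\rfloor,\qquad N'=N-n_0d.$$
Since $M\le N/5$, we can make $d$ exceed any given constant by taking $\epsilon$ small and then $N_0$ large. Also $n_0\le M$, $N/4\le n_0d\le N/2$ and $N/(4M)\le d\le N/(2\epsilon M)$.

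For $\|\mathbf W\|_2\le1/2$ and $\varrho\in[0,1]$, consider the correlation matrix
$$\mathbf R=\mathrm{diag}\big\{(\mathbf I_d+\mathbf W)\otimes\mathbf 1_{n_0}\mathbf 1_{n_0}^\top,\ (1-\varrho)\mathbf I_{N'}+\varrho\mathbf 1_{N'}\mathbf 1_{N'}^\top\big\}.$$
Let $\overline W$ be the average of $|W_{ij}|$ over $i<j$. Then
$$\bar\rho=\rho_0+\Xi\,\overline W+\varrho\,N'(N'-1)/N,$$
where
$$\rho_0=1+\frac{dn_0(n_0-1)}N\le1+\frac{\epsilon M}2,\qquad \Xi=\frac{n_0^2d(d-1)}N\in\Big[\frac N{32},\frac N4\Big].$$

*Step 2: the priors.* Let $K$ be the smallest even integer with $K\ge\log d$. Then $K\le C\log(eN/M)\le C\log T$, so $K\le T/8$ for large $N_0$. Put
$$a=e^{-7}\sqrt{K/T},\qquad y=\min\Big\{\frac1{4K},\sqrt{\frac{M}{NaK}}\Big\}.$$
Under prior $j\in\{0,1\}$, the entries of $\mathbf W$ above the diagonal are i.i.d. copies of $aw$, where $w\sim\nu_j$ from Lemma A1. Let $m_j$ be their mean absolute value and $v$ their common variance. Then
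$$m_0\le aKy^2\le M/N,\qquad m_1-m_0\ge ay/4,\qquad v\le am_0.\tag{A.4}$$

Let $t_0=\min\{ay/16,\ M/(2N)\}$. Since $M\ge2$,
$$\rho_0+\Xi(m_0+t_0)\le1+M/8+3M/8\le M.$$
Moreover $N'(N'-1)/N\ge N/5\ge M$. We can therefore fix $\varrho\in[0,1]$, the same under both priors, such that
$$\bar\rho=M+\Xi(\overline W-m_0-t_0).$$
The two blocks have spectral norms at most $3n_0/2$ and $1+2M$, so $\|\mathbf R\|_2\le3M$.

*Step 3: separation.* By (A.4), $v\le a^2Ky^2$ and $v\le aM/N$. Chebyshev's inequality, with $N/M\le4d$, gives
$$\Pr\nolimits_0(\overline W>m_0+t_0)+\Pr\nolimits_1(\overline W<m_1-ay/16)\le C(K+d)/d^2.$$
Outside these events, $M/2\le\bar\rho\le M$ under prior 0. Under prior 1,
$$\bar\rho-M\ge\frac{\Xi ay}8\ge\frac1{256}\min\Big\{\frac{Na}{4K},\sqrt{\frac{MNa}K}\Big\}\ge c\,\Psi(M),$$
because $Na/K=e^{-7}N/\sqrt{TK}\ge cD(M)$.

*Step 4: indistinguishability.* We have $dv\le a/(2\epsilon)$, $a\le C\sqrt{\log T/T}$ and $d\le T^A$. Hence $\pi_0\le d^{-3}$ for large $N_0$, and Lemma A2 gives $\mathrm{TV}(\bar P_0,\bar P_1)\le2/d$.

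The panel consists of copies of the $d$ series, together with an independent block whose law does not depend on $\mathbf W$. The same bound therefore holds for the panel. The two error probabilities of any test consequently sum to at least
$$1-2/d-2\pi_0-C(K+d)/d^2.$$
This exceeds $1-\beta$ when $d$ is large. ∎

### Proof of Theorem 2

The procedure is invariant to the location and scale of each unit, so we take $\boldsymbol\mu=\mathbf 0$ and $\boldsymbol\Sigma=\mathbf R$. Put $m=\bar\rho/N\ge T^{-A}$, and choose $c_*^2\le\delta/(4C_1)$. The symbols $E^*$ and $\mathrm{Var}^*$ condition on $\{\mathbf x_t:t\le T_1\}$. All $o(1)$ terms are deterministic and uniform over $\mathcal P$.

Let $\epsilon_T=T^\delta g^{-1/2-q}$. By Assumption 2, $\epsilon_T\le CT^{-A-2\delta}$. Define
$$\mathcal E_1=\Big\{\max_{i,j}|\widehat\Sigma_{ij}-r_{ij}|\le\frac\eta{20}\Big\},\qquad \mathcal E_2=\Big\{\max_{b,i,j}|G_{b,ij}-G^\circ_{b,ij}|\le\epsilon_T,\ \max_{b,i,j}|G^\circ_{b,ij}|\le2\Big\}.$$
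By Lemma A3.1, Markov's inequality and $g^{-1/2}\le CT^{-\delta}$, each event fails with probability at most $CN^2nT^{-\delta J/2}=o(1)$. From now on we work on $\mathcal E_1$.

*Step 1: the first half of the sample.* Put
$$\lambda_{ij}=(\widehat\Sigma_{ii}\widehat\Sigma_{jj})^{-1/2},\qquad s_{ij}=\lambda_{ij}r_{ij},\qquad \zeta_{ij}=s_{ij}-\check r_{ij}.$$
Then $|\lambda_{ij}-1|\le\eta/10$ and $|\hat r_{ij}-s_{ij}|\le\eta/10$. Considering the cases $|\hat r_{ij}|>\eta$ and $|\hat r_{ij}|\le\eta$ separately gives
$$|\zeta_{ij}|\le\min\{|s_{ij}|,2\eta\}.\tag{A.5}$$

Next, $\max\{m,\eta\}\le\tilde m\le m+2\eta$. If $m\ge\eta$, then $\tilde m\le3m$. If $m<\eta$, then $\log(e/\tilde m)\ge c\log T\ge c\log(e/m)$. In both cases $\log(e/\tilde m)\asymp\log(e/m)$. It follows that
$$\widehat D\asymp D(\bar\rho),\qquad c\sqrt T\le\Lambda\le C\sqrt{T\log T},\qquad \frac{\bar\rho}{\sqrt T}\le Cm\sqrt{\log(e/m)}\,\widehat D\le C\widehat D.\tag{A.6}$$
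The choices of $n$ and $c_*$ give
$$\frac{\Lambda^2\eta^2}{n}=o(1),\qquad e^{4C_1\Lambda^2/T}\le(e/\tilde m)^\delta\le e\min\{T^\delta,m^{-\delta}\}.\tag{A.7}$$
In particular, (A.3) applies to $x=u\zeta_{ij}$ for all $0\le u\le\Lambda$.

*Step 2: the target.* Let
$$\theta=1+\frac1N\sum_{i\ne j}h(r_{ij})\ge1.$$
Lemma 1 and the Cauchy–Schwarz inequality give
$$0\le\bar\rho-\theta\le3\min\big\{\widehat D,(\theta\widehat D)^{1/2}\big\},\qquad \sum_{i\ne j}\omega(r_{ij})\le4N\theta,\qquad \|\mathbf R\|_F^2\le4N\theta.\tag{A.8}$$
The last bound uses $r^2\le\omega(r)$ for $|r|\le1$.

Let $\mathbf z^\circ_{ij}=\lambda_{ij}(G^\circ_{1,ij},\dots,G^\circ_{n,ij})$, and define
$$\rho^\circ=1+\frac1N\sum_{i\ne j}H(\mathbf z^\circ_{ij};\check r_{ij}).$$
Steps 3 and 4 compare $\rho^\circ$ with $\theta$, and Step 5 compares it with $\hat\rho$. We drop the indices $ij$ when treating a single pair.

*Step 3: the conditional mean.* The function $H$ is affine in each $z_b$, so Lemma A3.2 gives $E^*[H(\mathbf z^\circ;\check r)]=H(s\mathbf 1_n;\check r)$. By (A.3), (A.5) and (A.7),
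$$|H(s\mathbf 1_n;\check r)-h(s)|\le\frac{\Lambda\zeta^2}n\le\min\Big\{\frac{4\Lambda\eta^2}n,\ \frac{1+2\Lambda\eta}n\,\omega(s)\Big\}=o(1)\min\{\Lambda^{-1},\omega(r)\}.$$
The bound on $h'$ in Lemma 1 gives $|h(s)-h(r)|\le C|\lambda-1|\,\omega(r)$.

Put $Y=N^{-1}\sum_{i,j}|r_{ij}||\widehat\Sigma_{ii}-1|$. Summing over pairs, and using $|\lambda_{ij}-1|\le C(|\widehat\Sigma_{ii}-1|+|\widehat\Sigma_{jj}-1|)$, we obtain
$$|E^*[\rho^\circ]-\theta|\le o(1)\min\{\theta,\widehat D\}+C\min\{\eta\theta,Y\}.\tag{A.9}$$
By Lemma A3.1, $E[Y]\le C\bar\rho/\sqrt T$.

*Step 4: the conditional variance.* Let $\xi_b=G^\circ_{b,ij}-r_{ij}$, so that $z_b^\circ-\check r=\zeta+\lambda\xi_b$. Expanding the product yields
$$H(\mathbf z^\circ;\check r)-E^*[H(\mathbf z^\circ;\check r)]=\sum_{\emptyset\ne S\subset[n]}n^{-|S|}\,w_{|S|}\prod_{b\in S}\xi_b,$$
where
$$w_k=-\frac{2\lambda^k}\pi\int_0^\Lambda\mathrm{Re}\big[(\mathsf iu)^ke^{\mathsf iu\check r}(1+\mathsf iu\zeta/n)^{n-k}\big]\frac{du}{u^2}.$$
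By (A.3), $|w_k|\le2^{k+1}\Lambda^{k-1}$ for $k\ge2$, and
$$|w_1-\lambda h'(s-\zeta/n)|\le C\Lambda^2\zeta^2/n.$$
Lemma 1, (A.5) and (A.7) then give $|w_1|\le C\min\{1,\Lambda|r|\}$. In particular, $w_1^2\le C\Lambda\omega(r)$.

Let $\mathbf W_k$ collect the weights $w_k$ over pairs, with zero diagonal. Terms with different $S$ are conditionally uncorrelated. Lemma A3.2, the fact on entrywise products, and the identity $(\mathbf R\otimes\mathbf R)^{\circ k}=\mathbf R^{\circ k}\otimes\mathbf R^{\circ k}$ give
$$\begin{aligned}N^2\,\mathrm{Var}^*(\rho^\circ)&=\sum_{k=1}^n\binom nk n^{-2k}\,\mathrm{vec}(\mathbf W_k)^\top\mathbf V^{\circ k}\,\mathrm{vec}(\mathbf W_k)\\&\le\sum_{k=1}^n\frac{(C_1/T)^k}{k!}\,\mathrm{tr}\big(\mathbf R^{\circ k}\mathbf W_k\mathbf R^{\circ k}\mathbf W_k^\top\big).\end{aligned}$$
The $k$th trace is at most $\max_{i,j}W_{k,ij}^2\,\big(\sum_{i,j}|r_{ij}|^k\big)^2$. For $k\ge2$, (A.8) bounds this by $C4^k\Lambda^{2k-2}(N\theta)^2$. For $k=1$, it is at most $C(N\bar\rho)^2$. The first trace is also at most
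$$\|\mathbf R\|_F^2\,\|\mathbf W_1\|_F^2\le C\Lambda(N\theta)^2.$$
Therefore
$$\mathrm{Var}^*(\rho^\circ)\le C\min\Big\{\frac{\bar\rho^2}T,\frac{\Lambda\theta^2}T\Big\}+\frac{C\theta^2}{\Lambda^2}e^{4C_1\Lambda^2/T}.$$
By (A.6), (A.7) and $\theta\le Nm$, we conclude that
$$\mathrm{Var}^*(\rho^\circ)\le\min\{o(1)\theta^2,\ C\widehat D^2\}.\tag{A.10}$$

*Step 5: dependence between blocks.* Put $\Pi(\mathbf z)=\prod_b|1+\mathsf i\Lambda(z_b-\check r)/n|$, in which every factor is at least 1. Differentiation gives
$$\partial_bH(\mathbf z;\check r)=\frac2{\pi n}\int_0^\Lambda\mathrm{Im}\Big[e^{\mathsf iu\check r}\prod_{b'\ne b}\Big(1+\frac{\mathsf iu(z_{b'}-\check r)}n\Big)\Big]\frac{du}u.$$
The expression in brackets has modulus at most $\Pi(\mathbf z)$. When the coordinates of $\mathbf z$ are bounded, its argument is at most $Cu$ in absolute value. For such $\mathbf z$,
$$|\partial_bH|\le\frac{C\,\Pi(\mathbf z)}n\int_0^\Lambda\min\{1,u^{-1}\}\,du\le\frac{C\,\Pi(\mathbf z)\log T}n.$$

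On $\mathcal E_2$, the segment from $\mathbf z^\circ_{ij}$ to $\mathbf z_{ij}$ has bounded coordinates. Along it, $\Pi\le e^{2\Lambda\epsilon_T}\Pi(\mathbf z^\circ_{ij})\le2\Pi(\mathbf z^\circ_{ij})$. Thus
$$|H(\mathbf z_{ij};\check r_{ij})-H(\mathbf z^\circ_{ij};\check r_{ij})|\le C\epsilon_T\,\Pi(\mathbf z^\circ_{ij})\log T.$$
By independence and (A.7),
$$E^*[\Pi(\mathbf z^\circ)]\le\exp\Big\{\frac{\Lambda^2}{2n}\Big(\zeta^2+\frac{4C_1n}T\Big)\Big\}\le CT^\delta.$$

Let $\hat\rho'$ denote $\hat\rho$ before truncation at 1. Since $N\le T^A$ and $A\ge1/2$,
$$E^*\big[|\hat\rho'-\rho^\circ|\,I(\mathcal E_2)\big]\le CNT^{-A-\delta}\log T=o(1)\min\{1,\widehat D\}.\tag{A.11}$$

*Step 6: conclusion.* Since $\theta\ge1$, we have $|\hat\rho-\theta|\le|\hat\rho'-\theta|$. Combine (A.6) and (A.9)–(A.11) with the Markov and Chebyshev inequalities. For large $T$, with probability at least $1-\alpha$, the event $\mathcal E_1$ holds and
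$$|\hat\rho-\theta|\le\min\{\theta/2,\ C\widehat D\}.$$
Then $2\hat\rho/3\le\theta\le2\hat\rho$. For $C_\alpha$ large enough, (A.8) gives $\rho_L\le\theta\le\bar\rho\le\rho_U$.

Finally, $\rho_U-\rho_L\le C\min\{\widehat D,(\hat\rho\widehat D)^{1/2}\}$. The stated bounds follow from $\hat\rho\le3\rho_L/2$, $\widehat D\asymp D(\bar\rho)$ and $\rho_L\le\bar\rho$. ∎

### Proof of Theorem 3 and Corollary 1

The lower bound is Theorem 1 with $\beta<1-2\alpha$.

For the upper bound, work on the event of Theorem 2. If $\bar\rho\le M$, then $\rho_L\le M$ and the test accepts. Conversely, if the test accepts, then
$$\bar\rho\le M+C\min\big\{D(\bar\rho),\sqrt{MD(\bar\rho)}\big\}.$$
Since $D(\bar\rho)\le N$, this implies $\bar\rho\le C\sqrt{MN}$. Hence $\log(eN/\bar\rho)\ge c\log(eN/M)$, so $D(\bar\rho)\le CD(M)$ and $\bar\rho\le M+C\Psi(M)$. This proves Theorem 3.

For Corollary 1.1, note that $\Psi(M)/M=\min\{x,\sqrt x\}$ with $x=D(M)/M$. For Corollary 1.2, apply Theorem 1 to the test that rejects when $U\ge M+c\Psi(M)$. Its type II error is at most $\alpha$. The converse follows from Theorem 2 and the monotonicity of $\Psi$. ∎

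### Proof of Proposition 1

The stated condition is $D(M)/M\to0$, and $D(M)/M$ is decreasing in $M$. If the condition holds, Theorem 2 gives
$$|\hat\rho/\bar\rho-1|\le CD(\bar\rho)/\bar\rho\le CD(M)/M$$
with probability at least $1-\alpha$. The estimator $\hat\rho$ does not depend on $\alpha$, so sufficiency follows.

If the condition fails, then $\Psi(2M)\ge cM$ along a subsequence. By Theorem 1 at $2M$, no consistent test separates $M\le\bar\rho\le2M$ from $\bar\rho\ge(2+c')M$, for some $c'>0$. An estimator with vanishing relative error would provide such a test. ∎

### Proof of Proposition 2

On the event of Theorem 2,
$$\tfrac23\hat\rho\le\bar\rho\le C\hat\rho\,(1+\widehat D/\hat\rho)^{1/2}.$$
Since $\hat\rho\ge1$ and $\widehat D\le CN/\sqrt T$,
$$|\hat\gamma-\gamma|\le\frac{C+\frac14\log(1+CN/\sqrt T)}{\log N}\to\gamma^*.$$
As $\alpha$ is arbitrary, the first claim follows.

The second claim is trivial for $\kappa\ge2$. For $\kappa<2$, apply Theorem 1 with $M=2$. Its null hypothesis has $\gamma\le o(1)$, and its alternative has $\gamma\ge2\gamma^*-o(1)$. The test that rejects when $\tilde\gamma>\gamma^*$ has worst-case error probability at least $(1-\beta)/2$ under one of them. Now let $\beta\to0$. ∎

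## A4 Proofs of the Preliminary Lemmas

### Proof of Lemma 1

We have
$$|r|-h(r)=\frac2\pi\int_\Lambda^\infty\frac{1-\cos ur}{u^2}\,du\in\Big[0,\ \min\Big\{|r|,\frac4{\pi\Lambda}\Big\}\Big].$$
For $|x|\le1$, $1-\cos x\ge11x^2/24$. Integrating over $u\le\min\{\Lambda,1/|r|\}$ gives $h\ge\omega/4$. Hence
$$(|r|-h(r))^2\le\min\Big\{r^2,\frac{4|r|}{\pi\Lambda}\Big\}\le\frac{4\omega(r)}{\pi\Lambda}\le\frac{6h(r)}\Lambda.$$
Finally, $h'(r)=\frac2\pi\int_0^{\Lambda r}x^{-1}\sin x\,dx$, and this integral is at most $\min\{2,\Lambda|r|\}$ in absolute value. ∎

### Proof of Lemma A1

Let $Q$ be an odd polynomial of degree below $K$, and write $\|Q\|=\sup_{[-1,1]}|Q|$. Bernstein's inequality gives $|Q(x)|\le2K|x|\,\|Q\|$ for $|x|\le1/2$. Hence $\|Q\|$ is attained on $I=[1/(4K),1]$, and $|yQ(y)|\le2Ky^2\sup_I|Q|$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $I$ with $|\sigma|(I)\le2Ky^2$ and $\int Q\,d\sigma=yQ(y)$ for all such $Q$. Put $d\chi=d\sigma/x$. Then
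$$\int x^{2k}\,d\chi=y^{2k}\quad(1\le k\le K/2),\qquad \int x\,d|\chi|\le2Ky^2,\qquad |\chi|(I)\le8K^2y^2\le\tfrac12.$$

Complete $\frac12\chi^+$ and $\frac12(\delta_y+\chi^-)$ to probability measures by placing the remaining mass at 0. Attach independent random signs, and call the resulting laws $\nu_0$ and $\nu_1$. Their first $K$ moments agree, and $\int|w|\,d\nu_0\le Ky^2$. Their mean absolute values differ by
$$\tfrac12\Big(y-\int x\,d\chi\Big)\ge\tfrac12(y-2Ky^2)\ge\frac y4.\qquad∎$$

### Proof of Lemma A2

Change the law of one entry at a time from $\nu_0$ to $\nu_1$. It suffices to show that each change moves the mixture by at most $\pi_0+e^{-3K}$ in total variation.

Consider the entry $(i,j)$. Let $\mathbf W'$ be the matrix of the other entries, with zeros at $(i,j)$ and $(j,i)$. By (A.2), $\|\mathbf W'\|_2\le1/4$ with probability at least $1-\pi_0$. Fix such a $\mathbf W'$, and put
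$$\boldsymbol\Sigma_0=\mathbf I_d+\mathbf W',\qquad \mathbf E=\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top.$$
For $|w|\le a\le1/4$, let $L_w$ be the density of $P_{\mathbf W'+w\mathbf E}$ with respect to $P_{\mathbf W'}$. The matrix $\boldsymbol\Sigma_0^{-1/2}\mathbf E\boldsymbol\Sigma_0^{-1/2}$ has two nonzero eigenvalues $\lambda_1,\lambda_2$, each at most 2 in absolute value. Diagonalizing it and integrating gives
$$E_{\mathbf W'}[L_wL_{w'}]=\prod_{s=1}^2(1-ww'\lambda_s^2)^{-T/2}=\sum_{k\ge0}\beta_k(ww')^k,\qquad \beta_k\ge0.$$
The first $K$ moments agree and $e^{14}a^2=K/T\le1/8$. Therefore
$$\begin{aligned}E_{\mathbf W'}\Big[\Big(\int L_w\,d(\nu_0-\nu_1)\Big)^2\Big]&=\sum_{k>K}\beta_k\Big(\int w^k\,d(\nu_0-\nu_1)\Big)^2\le4e^{-14K}\sum_{k\ge0}\beta_k(K/T)^k\\&\le4e^{-14K}(1-4K/T)^{-T}\le4e^{-6K}.\end{aligned}$$
Given $\mathbf W'$, the total variation distance is thus at most $e^{-3K}$. Averaging over $\mathbf W'$ completes the proof. ∎

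### Proof of Lemma A3

For a filter $\mathbf F=\{\mathbf F_k\}_{k\in\mathbb Z}$, let $f_k$ be the least number with $\mathbf F_k\mathbf F_k^\top\preceq f_k^2\mathbf R$, and write $|\mathbf F|=\sum_kf_k$. This quantity obeys the triangle inequality. Let $\mathbf u_t=\sum_k\mathbf F_k\boldsymbol\varepsilon_{t-k}$ and $\mathbf u'_t=\sum_k\mathbf F'_k\boldsymbol\varepsilon_{t-k}$. For any matrix $\mathbf W$ and finite set $I$,
$$\Big\|\sum_{t\in I}\big(\mathbf u_t^\top\mathbf W\mathbf u'_t-E[\mathbf u_t^\top\mathbf W\mathbf u'_t]\big)\Big\|_{L^{J/2}}\le C|I|^{1/2}\,|\mathbf F|\,|\mathbf F'|\,\mathrm{tr}(\mathbf R\mathbf W\mathbf R\mathbf W^\top)^{1/2}.\tag{A.12}$$
Indeed, the contribution of the lags $(k,k')$ is a quadratic form whose coefficient matrix has Frobenius norm
$$|I|^{1/2}\|\mathbf F_k^\top\mathbf W\mathbf F'_{k'}\|_F\le|I|^{1/2}f_kf'_{k'}\,\mathrm{tr}(\mathbf R\mathbf W\mathbf R\mathbf W^\top)^{1/2}.$$
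Applying (A.1) and summing over $(k,k')$ proves (A.12). For $\mathbf W=\mathbf e_i\mathbf e_j^\top$, the trace equals 1.

(1) Write $\widehat{\boldsymbol\Sigma}=T_1^{-1}\sum_{t\le T_1}\mathbf x_t\mathbf x_t^\top-\bar{\mathbf x}\bar{\mathbf x}^\top$. Applying the linear part of (A.1) lag by lag gives $\|\bar x_i\|_{L^J}\le CT^{-1/2}$. Together with (A.12), this proves the first bound.

Let $\mathbf y_t=(\mathbf x_{t+g}-\mathbf x_t)/\sqrt2$, and define $\tilde{\mathbf y}_t$ in the same way from $\tilde{\mathbf x}_t$. Their filters satisfy $|\mathbf F|\le C$, so (A.12) proves the second bound.

The filter of $\mathbf y_t-\tilde{\mathbf y}_t$ satisfies $|\mathbf F|\le Cg^{-q}$, and
$$\mathbf y_t\mathbf y_t^\top-\tilde{\mathbf y}_t\tilde{\mathbf y}_t^\top=(\mathbf y_t-\tilde{\mathbf y}_t)\mathbf y_t^\top+\tilde{\mathbf y}_t(\mathbf y_t-\tilde{\mathbf y}_t)^\top.$$
By (A.12), the centered entries of $\mathbf G_b-\mathbf G_b^\circ$ have $L^{J/2}$ norm at most $Cg^{-1/2-q}$. Their means are the entries of minus the symmetrized lag-$g$ autocovariance. In absolute value these are at most
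$$C\sum_{\ell\ge0}(1+\ell)^{-q-1}(1+\ell+g)^{-q-1}\le Cg^{-q-1}.$$
This proves the third bound.

(2) The matrix $\mathbf G_b^\circ$ depends only on the innovations at times $T_1+3(b-1)g+1,\dots,T_1+3bg$. This gives the independence claims, and stationarity gives the common distribution. By (A.12), for every $\mathbf W$,
$$\mathrm{vec}(\mathbf W)^\top\mathbf V\,\mathrm{vec}(\mathbf W)\le Cg^{-1}\mathrm{tr}(\mathbf R\mathbf W\mathbf R\mathbf W^\top)=Cg^{-1}\,\mathrm{vec}(\mathbf W)^\top(\mathbf R\otimes\mathbf R)\,\mathrm{vec}(\mathbf W).$$
Since $g\ge T/(12n)$ for large $T$, the result follows. ∎
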